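# The Price of Monotonicity for Parameter-Free Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—The separating function of the efficient parameter-free learning automaton (EPFLA) is monotone: rewarding the leader, or penalizing its rival, strengthens the case for the leader. We ask whether the final choice of an automaton can behave in the same way, and at what cost. With two actions there is no first-order cost. With three or more, EPFLA is not monotone, and no monotone automaton can identify the optimal action with error probability at most $\delta<1/3$ while halting whenever that action is unique. Monotonicity becomes possible once a tolerance $\epsilon$ is allowed. We determine the optimal number of interactions as $\epsilon,\delta\to0$, including its leading constant, and construct a parameter-free scheme that attains it. The loss against unrestricted schemes is at most a factor of two when $\delta\le\epsilon^2$, and is unbounded in general.**

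***Index Terms*—Learning automaton, Parameter-free, Monotonicity, Best-arm identification.**

## I. Introduction

A learning automaton (LA) searches for the best of $r$ actions by trying them in a random environment [1]. It is judged by its accuracy and by its convergence rate, that is, its expected number of interactions. A parameter-free LA uses one configuration in all environments [2].

Di *et al.* [3] built such a scheme, EPFLA, on a separating function that compares two actions. They give its monotonicity as a reason to prefer it to relative entropy, and they combine the pairwise comparisons into a multi-action scheme. This suggests a question: *can monotonicity survive the passage from a comparison to a choice among many actions?* If an action wins, it should still win when one of its penalties becomes a reward, or when a reward of a rival becomes a penalty. Without the second property, a losing action can change the winner by performing worse.

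Without such a requirement, the problem is well understood. Garivier and Kaufmann [4] found the optimal convergence rate $T^*(c)\log(1/\delta)$ as the error probability $\delta$ tends to zero. Aronow, Kallus and Lopatto [5] obtained nearly instance-optimal bounds at fixed $\delta$. Neither result needs a tolerance.

Monotonicity has been studied for other purposes. The closest notion is that of Shin, Ramdas and Rinaldo [6]. They use monotonicity in an action's own feedback to determine the sign of estimation bias, building on [7], and verify it for lil'UCB. Truthful bandit mechanisms require monotonicity in bids, with the cost measured by regret [8], [9]. Our impossibility result is in the spirit of the Muller–Satterthwaite theorem [10], and our use of scores parallels the description of non-bossy auctions in [11]. To our knowledge, the sampling cost of a monotone final choice has not been determined.

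Let the reward probabilities be $c_1>c_2\ge\dots\ge c_r$, and let $d$ be the Bernoulli relative entropy. For a tolerance $\epsilon>0$, put

$$L=\log\frac1\delta,\qquad M=\max\Big\{\log\frac1\delta,\ 2\log\frac1\epsilon\Big\},$$

$$V(c)=\min_{c_2<x<c_1}\Big[\frac{L}{d(c_1,x)}+\sum_{j\ne1}\frac{M}{d(c_j,x)}\Big].\tag{1}$$

Our contributions are the following.

1) For $r\ge3$, monotonicity is incompatible with exact identification (Theorem 2). In particular, the algorithms of [4], [5] are not monotone.
2) We construct a monotone parameter-free LA with convergence rate at most $(1+o(1))V(c)$ (Theorem 1).
3) For $r\ge3$, this rate is optimal in every environment, among monotone schemes whose cost is subpolynomial in $1/(\epsilon\delta)$ (Theorem 3).
4) The unrestricted rate $T^*(c)L$ remains attainable if $r=2$, or if only monotonicity in an action's own feedback is required (Theorem 4).

We borrow relative-entropy confidence intervals and the idea of a separating level $x$ from [12], change of measure from [13], randomly shifted rounding from [14], and pilot sampling from [15].

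Section II fixes the model and examines EPFLA. Section III presents the new scheme, and Section IV proves its optimality. Section V compares it with unrestricted schemes, and Section VI concludes.

## II. Background

### A. Learning automata

A *feedback table* is an array $X\in\{0,1\}^{r\times\mathbb N}$. The $n$-th selection of action $a_i$ reveals $X_{i,n}$, where $1$ means a reward. An LA reads the table using independent internal randomness, and may halt and output an action. Let $N_i$ be the number of selections of $a_i$, let $T=\sum_iN_i$, and let $e_i(n)$ be the mean of the first $n$ entries of row $i$.

In the environment $c\in(0,1)^r$, the entries are independent and those in row $i$ have mean $c_i$. Let $\mathcal E$ be the set of environments with a unique optimal action. When analyzing a fixed $c\in\mathcal E$, we label the actions as in (1) and write $\gamma=c_1-c_2$.

**Definition 1.** For $\epsilon\ge0$, an LA is *$(\epsilon,\delta)$-optimal* if, in every $c\in\mathcal E$, it halts almost surely and outputs an action with $c_i\ge\max_jc_j-\epsilon$ with probability at least $1-\delta$.

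For $\epsilon=0$, the optimal value of $\lim_{\delta\to0}\mathbb E_cT/L$ is [4]

$$T^*(c)=\min\Big\{\sum_iu_i:\ u\ge0,\ \ u_1d(c_1,y)+u_jd(c_j,y)\ge1\ \ \forall j\ne1,\ y\in[c_j,c_1]\Big\}.\tag{2}$$

We also write $V(c)=Mv(L/M)$, where

$$v(\theta)=\inf_{c_2<x<c_1}\Big[\frac{\theta}{d(c_1,x)}+\sum_{j\ne1}\frac1{d(c_j,x)}\Big].$$

As a finite-valued infimum of affine functions, $v$ is concave and upper semicontinuous on $[0,1]$, hence continuous. It is nondecreasing, and $v(0)=\sum_{j\ne1}1/d(c_j,c_1)>0$. All asymptotic statements keep $r$ and $c$ fixed.

### B. Monotonicity

Let $p_i(X)$ be the probability, over the internal randomness, that the LA halts on $X$ and outputs $a_i$.

**Definition 2.** An LA is *monotone* if, for every $i$ and in the entrywise order,

- **(M1)** $p_i$ is nondecreasing in row $i$;
- **(M2)** $p_i$ is nonincreasing in every other row.

Our lower bounds use only (M2). Our constructions have their stated monotonicity for every fixed value of the internal randomness.

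### C. The case of EPFLA

EPFLA starts every action with one fictitious reward and one fictitious penalty. After $W_i$ rewards in $Z_i$ selections, these included, it uses $\bar e_i=W_i/Z_i$ and $\theta_i\sim\mathrm{Beta}(W_i+1,Z_i-W_i+1)$. For the leader $a_i$, which maximizes $\bar e_i$, the separating function is

$$\mathrm{SF}_{i,j}=\Pr\{\theta_i<\bar e_j\}+\Pr\{\theta_j>\bar e_i\}.$$

The leader is selected with probability $1/2$, and the other actions share the rest in proportion to $\mathrm{SF}_{i,j}$. The scheme outputs $a_i$ once $\bar e_i>\bar e_j$ and $\mathrm{SF}_{i,j}<\tau$ for all $j\ne i$.

**Proposition 1.** *EPFLA is monotone for $r=2$. For $r\ge3$ and $0<\tau\le5/16$, lowering the row of a losing action can reduce $p_1$ from $1$ to an arbitrarily small value.*

*Proof.* For $r=2$, the selections are fair coin tosses. Fix them. At each time, the stopping condition for an action is increasing in its own row and decreasing in the other row. The same is therefore true of the event that it stops first.

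Let $r\ge3$. A zero row and an alternating row $0101\cdots$ always have $\bar e_i\le1/2$. An alternating row has posterior $\mathrm{Beta}(a,a)$ or $\mathrm{Beta}(a,a+1)$ with $a\ge2$. These laws have uniformly small mass near $0$ and $1$, and their mass above $1/2$ is at least $\frac12\big(1-\binom{2a}{a}4^{-a}\big)\ge5/16$. We use two facts.

(i) An action with $\bar e_i\le1/2$ cannot be output if another row is alternating.

(ii) If all rivals of $a_i$ keep estimates at most $1/2$, then almost surely the run halts or selects $a_i$ infinitely often. Indeed, its selection probability is at least $\Pr\{\theta_i>1/2\}/(4r)$, which is constant while it waits.

Let row 1 of $X$ consist of $n$ zeros followed by ones. Let rows 2 and 3 be alternating, and let the other rows be zero. By (i), only $a_1$ can be output. By (ii), an infinite run would have $\bar e_1\to1$ and all $\mathrm{SF}_{1,j}\to0$, which forces a stop. Hence $p_1(X)=1$.

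Obtain $X'$ by setting row 3 to zero, and $X^0$ by also setting row 1 to zero. On $X^0$, only $a_2$ can be output. An infinite run would have $\bar e_j\to0$ and $\mathrm{SF}_{2,j}\to0$ for all $j\ne2$. Hence $p_2(X^0)=1$. Since $X'$ and $X^0$ share their first $n$ columns, $p_2(X')\to1$ as $n\to\infty$. □

## III. A Monotone Parameter-Free Learning Automaton

The new scheme, MPFLA, gives each action a score that depends only on its own row and one shared random number. It outputs the action with the highest score. Although a score involves many entries, a short prefix usually settles the comparison.

### A. The score

For $\epsilon>0$ and large $M$, set

$$m=\lceil M^2\rceil,\quad n_\sigma=\lceil M^4/\delta^2\rceil,\quad n_\epsilon=\lceil2\epsilon^{-2}\log(8r/\delta)\rceil,\quad b_n=\sqrt M+2\log n.$$

Define $J_{i,n}=[l_{i,n},u_{i,n}]$ by

$$\begin{aligned}l_{i,n}&=\min\{y\in[0,e_i(n)]:\ n\,d(e_i(n),y)\le L+b_n\},\\u_{i,n}&=\max\{y\in[e_i(n),1]:\ n\,d(e_i(n),y)\le M+b_n\}.\end{aligned}$$

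Let $g_{i,n}(y)$ be the point of $J_{i,n}$ nearest to $y$, and put

$$\psi_i=g_{i,1}\circ g_{i,2}\circ\dots\circ g_{i,n_\sigma}(1).$$

In this composition, earlier intervals overrule later ones.

Draw $U$ uniformly from $[0,1)$ and let $D(y)=\lfloor My+U\rfloor$. Call $y$ a *grid point* if $My+U$ is an integer.

**Definition 3.** The *cell* of $a_i$ is $\sigma_i=D(\psi_i)$. Its *flag* $\phi_i$ is $1$ if $D(u_{i,m})\ge\sigma_i$, and $0$ otherwise. Its *score* is

$$\big(\sigma_i,\ \phi_i,\ \phi_i\,e_i(n_\epsilon),\ -i\big).\tag{3}$$

Scores are compared lexicographically.

**Remark 1.** The flag detects an action that reached a high cell by early luck. Two such actions are ranked by their labels, which avoids a costly comparison of their means.

### B. Properties of the score

Both endpoints of $J_{i,n}$ are nondecreasing in $e_i(n)$, and $g_{i,n}(y)$ is the median of $l_{i,n}$, $y$ and $u_{i,n}$. Hence $\sigma_i$ is nondecreasing in row $i$. If raising the row leaves $\sigma_i$ unchanged, the next two components of (3) cannot decrease. Thus **choosing the highest score is monotone for every $U$.**

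For $n\le n_\sigma$, the interval

$$R_{i,n}=g_{i,1}\circ\dots\circ g_{i,n}([0,1])$$

is known after $n$ selections of $a_i$, and it contains $\psi_i$. Each $g_{i,k}$ is 1-Lipschitz, so Pinsker's inequality gives

$$|R_{i,n}|\le|J_{i,n}|\le w_n:=\sqrt{2(M+b_n)/n}.\tag{4}$$

We say that $a_i$ is *separated* at counts $(n_1,\dots,n_r)$ if $D(\min R_{i,n_i})>D(\max R_{j,n_j})$ for all $j\ne i$. On every table, a separated action has the highest score.

### C. Initialization and exploration strategy

Put $s=\lceil\sqrt M\rceil$ and $\rho=M^{-1/5}$. A pilot selects each action $s$ times. Let $a_i$ have the highest pilot mean, and define

$$\tilde c_i=e_i(s)-2\rho,\qquad\tilde c_j=e_j(s)+2\rho\quad(j\ne i).\tag{5}$$

Each grid point $x\in(\max_{j\ne i}\tilde c_j,\ \tilde c_i)$ gives the counts

$$n_i=s+\Big\lceil\frac{L+b_m}{d(\tilde c_i,x)}\Big\rceil,\qquad n_j=s+\Big\lceil\frac{M+b_m}{d(\tilde c_j,x)}\Big\rceil\quad(j\ne i).\tag{6}$$

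**Algorithm 1** MPFLA (each step reuses all earlier feedback)

1. Run the pilot and choose the grid point that minimizes the sum of (6). If one exists and its counts are at most $m$, sample up to these counts. Output a separated action if there is one.
2. Sample every action up to count $m$. Output a separated action if there is one.
3. Sample each $a_i$ until $D$ is constant on $R_{i,n}$ or $n=n_\sigma$. All cells and flags are now known. If at most one action in the highest cell has flag $1$, output the action with the highest score.
4. Sample every action up to count $n_\epsilon$, and output the action with the highest score.

## IV. Proof of Optimality

### A. Accuracy and convergence rate of MPFLA

Fix $c\in\mathcal E$ and consider the events

$$G=\{c_i\in J_{i,n}\ \ \forall i,n\},\qquad A=\{|e_i(n)-c_i|\le\rho\ \ \forall i,\ \forall n\ge s\}.$$

Neither depends on $U$. The Chernoff bound gives

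$$\Pr\{l_{i,n}>c_i\}\le\delta e^{-\sqrt M}n^{-2},\qquad\Pr\{u_{i,n}<c_i\}\le e^{-M-\sqrt M}n^{-2}.\tag{7}$$

Summing (7), and using Hoeffding's inequality for $A$, we get

$$\Pr(G^c)\le4r\delta e^{-\sqrt M},\qquad\Pr(A^c)=O\big(e^{-M^{1/10}}\big).\tag{8}$$

On $G$, the point $g_{i,k}(y)$ lies between $y$ and $c_i$. Therefore

$$R_{i,n}\subseteq J_{i,n}\subseteq[c_i-w_n,\ c_i+w_n]\quad\text{on }G.\tag{9}$$

**Lemma 1.** *As $M\to\infty$, on $A\cap G$ the scheme halts in Step 1 after at most $(1+o(1))V(c)$ interactions, uniformly in the table and in $U$.*

*Proof.* On $A$, the pilot leader is $a_1$ for large $M$, and $|\tilde c_i-c_i|\le3\rho$ for all $i$. By passing to subsequences, assume $L/M\to\theta$.

Fix $x\in(c_2,c_1)$ and use the nearest grid point in (6). Since $s+b_m=o(M)$, the total count divided by $M$ tends uniformly to $\theta/d(c_1,x)+\sum_{j\ne1}1/d(c_j,x)$. The minimal total is therefore at most $M(v(\theta)+o(1))=(1+o(1))V(c)$. In particular, all counts are eventually at most $m$.

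Now let $x$ be the chosen grid point. On $A$ we have $e_1(n_1)\ge\tilde c_1$ and $e_j(n_j)\le\tilde c_j$. Thus (6) gives $u_{j,n_j}<x<l_{1,n_1}$ for all $j\ne1$. By (9), $a_1$ is separated. □

**Theorem 1.** *For all $M$ larger than a constant depending only on $r$, MPFLA is monotone, halts on every table, and is $(\epsilon,\delta)$-optimal. For every $c\in\mathcal E$,*

$$\mathbb E_cT\le(1+o(1))V(c)\qquad(M\to\infty).$$

*Proof.* The scheme always halts with the highest score, so it is monotone by Section III-B.

*Accuracy.* Since $L\le M$, we have $b_{n_\sigma}=O(M)$ and $w_{n_\sigma}=O(\delta M^{-3/2})$. For large $M$, each of the following three events fails with probability at most $\delta/4$:

- the event $G$, by (8);
- no grid point lies within $w_{n_\sigma}$ of $c_1$, which fails with probability at most $2Mw_{n_\sigma}$;
- $|e_i(n_\epsilon)-c_i|\le\epsilon/2$ for all $i$, by Hoeffding's inequality.

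Suppose all three hold. By (9), $\sigma_1=D(c_1)\ge\sigma_j$ for all $j$, and $\phi_1=1$. The winner $a_i$ must then have $\sigma_i=\sigma_1$, $\phi_i=1$ and $e_i(n_\epsilon)\ge e_1(n_\epsilon)$. Hence $c_i\ge c_1-\epsilon$.

*Steps 1 and 2.* Together they use at most $rm$ interactions. By Lemma 1 and (8), their expected cost is at most $(1+o(1))V(c)$.

*Step 3.* For large $M$ we have $2w_m+1/M<\gamma$. By (9), Step 3 is then reached only on $G^c$. Fix any table. By (4), the probability over $U$ that $R_{i,n}$ contains a grid point is at most $Mw_n$. The expected number of selections needed to determine $\sigma_i$ is thus at most

$$1+M\sum_{n<n_\sigma}w_n=O\big(M\sqrt{Mn_\sigma}\big)=O(M^{7/2}/\delta).$$

Multiplying by $r\Pr(G^c)$ shows that Step 3 contributes $O(M^{7/2}e^{-\sqrt M})=o(1)$.

*Step 4.* Suppose that $u_{1,n}\ge c_1$ for all $n$, and that $e_j(m)\le c_1-\gamma/2$ for all $j\ne1$. By (7) and Hoeffding's inequality, this fails with probability $O(e^{-M-\sqrt M})$.

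Under these conditions each $g_{1,n}$ maps $[c_1,1]$ into itself, so $\sigma_1\ge D(c_1)$. For $j\ne1$ and large $M$, we also have $u_{j,m}\le c_1-\gamma/2+w_m<c_1-1/M$. No action other than $a_1$ can then lie in the highest cell with flag $1$, and Step 4 is not reached. Since $n_\epsilon=O(Me^M)$, this step contributes $O(Me^{-\sqrt M})=o(1)$. □

### B. Necessity of a tolerance

From now on, all table laws have independent entries. A row has law $\langle p,n,q\rangle$ if its first $n$ entries have mean $p$ and the later ones have mean $q$. It has law $q$ if all its entries have mean $q$. For a table law $Q$, let $Q(i)$ be the probability of halting with output $a_i$. We use two observations.

- **Lowering.** If the means in row $k$ are lowered, then $Q(i)$ does not decrease for any $i\ne k$. This follows from (M2) by coupling.
- **Halting.** A law obtained from an environment in $\mathcal E$ by changing finitely many entry means is absolutely continuous with respect to it. An $(\epsilon,\delta)$-optimal LA therefore halts almost surely under that law.

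**Theorem 2.** *For $r\ge3$ and $\delta<1/3$, no $(0,\delta)$-optimal LA satisfies (M2).*

*Proof.* Suppose one does, and fix $0<z<q<p<1$. Let $Q_n$ have rows $(\langle z,n,p\rangle,q,q,z,\dots,z)$. The LA halts almost surely under $Q_n$.

Let $P$ be the tied environment $(z,q,q,z,\dots,z)$. The probability of giving a specified output by a fixed time is continuous in the environment. Raising the second mean slightly therefore shows $\sum_{i\ne2}P(i)\le\delta$. Raising the third shows $P(2)\le\delta$. Lowering row 1 of $Q_n$ to $z$ now gives

$$\sum_{i\ne1}Q_n(i)\le\sum_{i\ne1}P(i)\le2\delta.$$

Let $Q_n'$ be $Q_n$ with row 3 lowered to $z$. On its first $n$ columns it agrees with the environment $(z,q,z,\dots,z)\in\mathcal E$. Hence $\liminf_nQ_n'(2)\ge1-\delta$, and

$$Q_n(1)\le Q_n'(1)\le\delta+o(1).$$

Adding the two bounds gives $1\le3\delta$, a contradiction. □

### C. The matching lower bound

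Let $r\ge3$. Consider a sequence of $(\epsilon,\delta)$-optimal automata satisfying (M2), where $\epsilon,\delta>0$ tend to zero at arbitrary relative rates. In the manner of [13], we assume

$$\mathbb E_cT\le e^{o(M)}\quad\text{for every }c\in\mathcal E.\tag{10}$$

This only excludes schemes whose cost in some fixed environment is as large as a power of $1/(\epsilon\delta)$.

**Lemma 2.** *Fix $p,q,\eta\in(0,1)$. Let $Q$ be obtained from a table law $P$ by replacing a row of law $q$ with $\langle p,n,q\rangle$. If $K\to\infty$ and $n\,d(p,q)\le(1-\eta)K$, then, uniformly over events $E$,*

$$Q(E)\le e^{(1-\eta/2)K}P(E)+o(1).$$

*Proof.* The case $p=q$ is trivial. Otherwise, under $Q$, the log-likelihood ratio has mean at most $(1-\eta)K$ and variance $O(K)$. By Chebyshev's inequality, it exceeds $(1-\eta/2)K$ with probability $o(1)$. □

The next lemma explains the term $2\log(1/\epsilon)$. An LA that dismisses an action too early may be left to decide between two tied rivals, which takes about $\epsilon^{-2}$ interactions.

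**Lemma 3.** *Fix $0<z<p<y<y'<1$, $\eta\in(0,1)$ and distinct indices $j,k$. Under $Q$, let row $j$ have law $\langle p,n,y'\rangle$, row $k$ law $y$, and all other rows law $z$. If $n\,d(p,y')\le(1-\eta)M$, then $Q(j)\to1$.*

*Proof.* We treat the subsequences with $M=L$ and with $M>L$ separately.

If $M=L$, compare $Q$ with the environment in which row $j$ has law $y'$. There $a_j$ is output with probability at least $1-e^{-M}$ once $\epsilon<y'-y$. Lemma 2 gives the claim.

Otherwise $e^M=\epsilon^{-2}$. Choose a third index $h$, and let $Q'$ be $Q$ with row $h$ raised to $y$. Let $P'$ be $Q'$ with row $j$ replaced by law $y'$. Then $P'$ is a fixed environment in $\mathcal E$. Put $t=\lfloor e^{(1-\eta/4)M}\rfloor$. Markov's inequality, (10) and Lemma 2 give

$$Q'\{T>t\}\le e^{(1-\eta/2)M+o(M)}/t+o(1)\to0.\tag{11}$$

Let $Q''$ be $Q'$ with row $h$ raised to $y+2\epsilon$. Lowering row $j$ of $Q''$ to $z$ produces an environment in which $a_h$ is the only acceptable output. Hence $\sum_{i\notin\{j,h\}}Q''(i)\le\delta$.

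On the first $t$ columns, the relative entropy between $Q'$ and $Q''$ is $O(t\epsilon^2)=o(1)$. Pinsker's inequality and (11) therefore give $\sum_{i\notin\{j,h\}}Q'(i)\to0$. Exchanging the roles of $h$ and $k$ gives $Q'(h)\to0$ as well. By (11), $Q'(j)\to1$. Lowering row $h$ back to $z$ yields $Q(j)\ge Q'(j)\to1$. □

The last lemma places a third action between the winner and a rival. It shows that, for each level $x$, one of the two must be distinguished from $x$ by its own samples.

**Lemma 4.** *Fix $c\in\mathcal E$, $j\ne1$, $x\in(c_2,c_1]$ and $\eta\in(0,1)$. Put*

$$n_1=\Big\lfloor\frac{(1-\eta)L}{d(c_1,x)}\Big\rfloor,\qquad n_j=\Big\lfloor\frac{(1-\eta)M}{d(c_j,x)}\Big\rfloor,$$

*with $n_1=\infty$ if $x=c_1$. Then $\Pr_c\{N_1\le n_1,\ N_j\le n_j\}\to0$.*

*Proof.* Choose $k\notin\{1,j\}$ and $0<z<\min_ic_i$. Fix $x<y<y'<1$ so close to $x$ that $n_jd(c_j,y')\le(1-\eta/2)M$. Consider the row laws

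$$\nu_1=\langle c_1,n_1,x\rangle,\qquad\nu_j=\langle c_j,n_j,y'\rangle,\qquad\nu_k=y.$$

If $x=c_1$, then $\nu_1$ is simply the law $x$. For $S\subseteq\{1,j,k\}$, let $Q_S$ use $\nu_i$ in each row $i\in S$, and $z$ in the other rows.

Lemma 2 with $K=L$, applied to row 1, gives $Q_{1k}(k)\to1$. Lemma 3 gives $Q_{jk}(j)\to1$. Lowering row $j$ or row 1 of $Q_{1jk}$, respectively, we obtain

$$\sum_{i\notin\{j,k\}}Q_{1jk}(i)\le\sum_{i\notin\{j,k\}}Q_{1k}(i)\to0,\qquad Q_{1jk}(k)\le Q_{jk}(k)\to0.$$

The LA halts almost surely under $Q_{1jk}$, so $Q_{1jk}(j)\to1$. Lowering row $k$ gives $Q_{1j}(j)\to1$, and hence $Q_{1j}(1)\to0$.

Let $Q^*$ be $Q_{1j}$ with every row $i\notin\{1,j\}$ raised to $c_i$. Then $Q^*(1)\le Q_{1j}(1)\to0$. A run with $N_1\le n_1$ and $N_j\le n_j$ reads only entries on which $Q^*$ and $c$ have the same law. Thus, once $\epsilon<\gamma$,

$$\Pr\nolimits_c\{N_1\le n_1,\ N_j\le n_j\}\le Q^*(1)+\delta\to0.\qquad\square$$

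**Theorem 3.** *Let $r\ge3$ and $\epsilon,\delta\to0$. Every sequence of $(\epsilon,\delta)$-optimal automata satisfying (M2) and (10) has*

$$\mathbb E_cT\ge(1-o(1))V(c)\quad\text{for every }c\in\mathcal E.$$

*If $\delta\le\epsilon^2$ along the sequence, assumption (10) is unnecessary.*

*Proof.* Fix $\eta\in(0,1)$. Choose $c_2<x_1<\dots<x_\ell=c_1$ such that $1/d(c_2,x_1)\ge v(1)$ and

$$d(c_j,x_{a-1})\ge(1-\eta)\,d(c_j,x_a)\qquad(j\ne1,\ 2\le a\le\ell).$$

With probability tending to one, none of the finitely many events of Lemma 4 for these levels occurs. On such a run, let $a$ be the first index with $N_1\le(1-\eta)L/d(c_1,x_a)$. It exists because the bound is infinite at $a=\ell$. Then $N_j>(1-\eta)M/d(c_j,x_a)$ for every $j\ne1$.

If $a=1$, then $T\ge N_2\ge(1-\eta)Mv(1)\ge(1-\eta)V(c)$. If $a>1$, the minimality of $a$ gives

$$T\ge\frac{(1-\eta)L}{d(c_1,x_{a-1})}+\sum_{j\ne1}\frac{(1-\eta)^2M}{d(c_j,x_{a-1})}\ge(1-\eta)^2V(c).$$

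Take expectations and let $\eta\to0$. Assumption (10) was used only in the case $M>L$ of Lemma 3. □

## V. Comparison with Unrestricted Schemes

### A. When monotonicity is free

**Theorem 4.** *For $\epsilon\ge0$ and small $\delta$, there is an $(\epsilon,\delta)$-optimal LA satisfying (M1) such that $\mathbb E_cT\le(T^*(c)+o(1))L$ for every $c\in\mathcal E$ as $\delta\to0$, uniformly in $\epsilon$. For $r=2$ it also satisfies (M2).*

*Proof.* Define $s,m,\rho,w_n$ and $A$ as before, with $L$ in place of $M$. Put $\beta=L+\sqrt L$, and let $n_\epsilon=\infty$ if $\epsilon=0$.

*The choice.* Let $d^+(e,y)=d(e,y)\mathbf 1\{e>y\}$ and $d^-(e,y)=d(e,y)\mathbf 1\{e<y\}$. Let $F_i$ be the event that $a_i$ is the strict pilot leader and that some counts $n\in\{s,\dots,m\}^r$ satisfy

$$n_id^+(e_i(n_i),y)+n_jd^-(e_j(n_j),y)\ge\beta\quad\forall j\ne i,\ y\in[0,1].\tag{12}$$

These events are disjoint. Each $F_i$ is increasing in row $i$ and decreasing in the other rows.

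A default rule samples all actions equally. It outputs $a_i$ at the first $n$ with $e_i(n)-e_j(n)>w_n$ for all $j\ne i$. If it reaches $n_\epsilon$, it outputs the empirical leader, breaking ties by label. The event $B_i$ that it outputs $a_i$ is increasing in row $i$. For $r=2$, it is also decreasing in the other row.

Our LA outputs $a_i$ on $F_i\cup\big(B_i\setminus\bigcup_{j\ne i}F_j\big)$. This choice has the claimed monotonicity.

*Accuracy.* For $i\ne1$, take $j=1$ and $y=c_i$ in (12). It follows that

$$n_id(e_i(n_i),c_i)+n_1d(e_1(n_1),c_1)\ge\beta.$$

Since $\Pr\{e_i(n)=e\}\le\exp(-n\,d(e,c_i))$, a union bound over the two counts and the two means gives $\Pr(F_i)\le(m+1)^4e^{-\beta}=o(\delta)$. By Hoeffding's inequality, the default rule errs with probability at most $4r\delta e^{-\sqrt L}+\delta/4$. Both bounds are uniform in $c$. The default rule halts almost surely in $\mathcal E$ by the law of large numbers.

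*Convergence rate.* After the pilot, compute $\tilde c$ by (5), take a minimizer $u$ of (2) for $\tilde c$, and test (12) at $n_i=s+\lceil\beta u_i\rceil$. Skip the test if these counts are undefined or exceed $m$. Unless the test establishes some $F_i$, read $m$ entries of each row. This decides every $F_i$, and the default rule is run if none holds.

By continuity, a feasible vector in (2), enlarged by any fixed factor above one, stays feasible near $c$. Hence $T^*(\tilde c)\le T^*(c)+o(1)$ on $A$. On $A$ the test also succeeds for small $\delta$, because $e_1(n_1)\ge\tilde c_1$ and $e_j(n_j)\le\tilde c_j$.

Once $w_n<\gamma/2$, the default rule survives round $n$ with probability at most $2re^{-n\gamma^2/8}$. Its duration thus has second moment $O(L^2)$. By (8) and the Cauchy–Schwarz inequality, $A^c$ contributes $o(1)$ to $\mathbb E_cT$. □

### B. Comparison of convergence rate

For $r\ge3$ and $\delta\le\epsilon^2$, the optimal monotone rate is $v(1)L$.

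**Proposition 2.** *For every $c\in\mathcal E$, we have $T^*(c)<v(1)\le2T^*(c)$. The factor $2$ is sharp for every $r$.*

*Proof.* Let $x$ attain $v(1)$, and put $u_i=1/d(c_i,x)$. All constraints in (2) then hold strictly. By compactness, $u$ can be scaled down, so $T^*(c)<v(1)$.

Next let $u$ attain (2). Since $u_1d(c_1,c_2)\ge1$, some $x\in(c_2,c_1)$ has $u_1d(c_1,x)=1/2$. Then $u_jd(c_j,x)\ge1/2$ for all $j\ne1$, which gives $v(1)\le2T^*(c)$.

Finally, take $c_1=1/2+\xi$ and $c_2=1/2-\xi$, with the other means fixed below $1/2$. As $\xi\to0$, the expansion $d(p,q)\sim2(p-q)^2$ near $1/2$ gives $v(1)\sim\xi^{-2}$ and $T^*(c)\sim\xi^{-2}/2$. □

At the other extreme, if $L=o(\log(1/\epsilon))$, then

$$V(c)\sim2\log\frac1\epsilon\ \sum_{j\ne1}\frac1{d(c_j,c_1)},$$

and $V(c)/(T^*(c)L)\to\infty$. This cost is paid even when all reward probabilities are far apart. A parameter-free LA must guard against environments whose second-best actions are tied, as they are in benchmark $E_4$ of [3].

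## VI. Conclusion

Monotonicity of a pairwise comparison extends to the final choice at no first-order cost when there are two actions. With more actions, it rules out exact identification, and the optimal convergence rate with a tolerance is (1). The whole first-order cost comes from requiring that a rival's penalty never harm the winner. The rates proved here are asymptotic, and MPFLA was designed to attain them rather than for use at moderate $\epsilon$ and $\delta$. Sharp finite-sample bounds remain open.
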